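# Faithful Encoders: The Exact Cost of Certifying Text Distributions by Latent Wasserstein Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based scores for text generation, such as the double sliced Wasserstein score SOL, compare real and generated texts in the latent space of an encoder. An injective encoder makes the score definite, but injectivity does not say what a small value implies about the texts. We determine the cost at which a small score certifies that two text distributions are close in the Wasserstein distance with Hamming cost. Our only assumption is Hilberg's law: limiting the context to $\ell$ tokens loses $O(\ell^{-\alpha})$ nats per token. For texts of length $L$, the optimal cost is $\exp(L^{1-\alpha^2+o(1)})$. It is attained by an encoder that is trained on the data alone, with a number of samples and a running time of the same order. No encoder does better, even if it is designed with full knowledge of the data distribution. An encoder chosen independently of the data has cost $\exp(L^{1-o(1)})$, which has the same exponent as tabulating all texts.

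## 1 Introduction

Autoregressive, diffusion and flow-based language models share no common likelihood, but all of them can be sampled. They are therefore often compared by passing real and generated texts through an encoder and measuring a distance between the resulting features. Examples are Fréchet-type scores (Heusel et al., 2017), MAUVE (Pillutla et al., 2021) and, most recently, SOL (Kornhardt et al., 2026).

Kornhardt et al. prove that SOL is definite for an injective encoder and that its estimator is stable. These facts do not tell us that a generator with a small score produces the right texts. Without a further assumption no such conclusion is possible, because a generator that replays a long random list of real texts cannot be recognized from a short sample (Arora et al., 2017).

Language suggests a natural assumption. The loss of a predictor decreases roughly like a power $\ell^{-\alpha}$ of its context length $\ell$. This observation goes back to Hilberg (1990), who proposed $\alpha=1/2$; see also Dębowski (2021). It is a condition on entropies only. It allows long-range dependence and requires no stationarity, mixing or parametric form.

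Under this assumption, we ask for an encoder such that

1. it is trained from samples of the data, before any generator is seen,
2. a small score implies that real and generated texts can be coupled to agree in almost all tokens,
3. this implication holds for all generators that obey the law, and
4. the dimension and the required precision are as small as possible.

The coupling in (2) controls both quality and coverage.

**Contributions.**

1. We construct such an encoder with cost $\exp(L^{1-\alpha^2+o(1)})$ (Theorem 4.2). At the same cost, the construction learns a sampler for any distribution that obeys the law.
2. We prove that the exponent $1-\alpha^2$ is optimal for every encoder (Proposition 5.1). For $\alpha=1/2$ it equals $3/4$, although the two halves of a text share only $O(L^{1/2})$ nats.
3. We prove that training on the data is necessary. Without it, the exponent is $1$ for every $\alpha\in(0,1)$ (Proposition 5.2).

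## 2 Preliminaries

We fix a vocabulary $\mathcal V$ with $2\le|\mathcal V|<\infty$ and constants $A\ge1$ and $\alpha\in(0,1)$. The length $L$ is a sufficiently large power of two, and $\lambda:=\log_2L$. Implicit constants may depend on $\mathcal V$, $A$, $\alpha$ and the slicing measure $\gamma$ below.

Entropy $H$, mutual information $I$ and $\mathrm{KL}$ are measured in nats, and $\mathrm{TV}$ denotes total variation. For a law $\mu$ and a Markov kernel $E$, we write $\mu E$ for the output law and $\mu\otimes E$ for the joint law. Marginals are indicated by subscripts. The *total correlation* of a law on $\Omega^m$ is
$$\mathrm{TC}(\mu):=\sum_iH(\mu_i)-H(\mu)=\mathrm{KL}\Big(\mu\,\Big\|\,\bigotimes_i\mu_i\Big).$$
It does not increase when independent kernels are applied to the coordinates.

**Wasserstein distance on texts.** For laws on $\Omega^m$, let
$$\bar d(\mu,\nu):=\min_{X\sim\mu,\;Y\sim\nu}\ \frac1m\sum_{i=1}^m\mathbb P(X_i\ne Y_i).$$

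**Hilberg's law.** For a power of two $\ell\le L$, let $\mathcal B_\ell$ be the partition of $\{1,\dots,L\}$ into consecutive blocks of length $\ell$. For $p\in\mathcal P(\mathcal V^L)$, set
$$\Delta_p(\ell):=\frac1L\Big(\sum_{B\in\mathcal B_\ell}H(p_B)-H(p)\Big).$$
This is the increase in log-perplexity of the ideal predictor when its context is reset every $\ell$ tokens. It is nonincreasing in $\ell$. We work in the class
$$\mathcal S:=\{p\in\mathcal P(\mathcal V^L):\ \Delta_p(\ell)\le A\ell^{-\alpha}\text{ for }\ell=1,2,4,\dots,L\}.$$

**Encoders and SOL.** An *encoder* is any map $\mathbf h$ that assigns to a text $x$ states $h_1(x),\dots,h_L(x)$ in the unit ball of $\mathbb R^d$. For $\xi\in\mathbb S^{d-1}$ and $g\in L_2([0,1])$, let $M_{\xi,g}(x)$ be the inner product of $g$ with the quantile function of $\frac1L\sum_l\delta_{\langle\xi,h_l(x)\rangle}$. Fix a Gaussian measure $\gamma$ with full support on $L_2([0,1])$. Following Kornhardt et al. (2026), define
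$$\mathrm{SOL}_{\mathbf h}^2(p,q):=d\ \mathbb E_{\xi\sim\mathcal U(\mathbb S^{d-1}),\,g\sim\gamma}\,\mathrm W_2^2\big((M_{\xi,g})_\#p,(M_{\xi,g})_\#q\big).$$

## 3 Current Guarantees for Evaluation Methods

### 3.1 Perplexity-Based Methods

Nearly optimal perplexity does not imply closeness in $\bar d$. Take two texts that differ in every position, and weight them by $(0.5,0.5)$ under $p$ and by $(0.9,0.1)$ under $q$. The excess log-perplexity is $O(1/L)$, while $\bar d(p,q)=0.4$. A certificate must therefore control dependence at every scale, including scales that carry almost no entropy.

### 3.2 Latent Space Methods

Inequalities between sliced and unsliced Wasserstein distances (Niles-Weed and Shkrob, 2026) concern the latent space. The following definition describes what is needed to return to the texts.

**Definition 3.1.** An encoder is *$(K,\varepsilon)$-faithful at $p$* if $d\le K$ and
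$$\bar d(p,q)\le\varepsilon+K\,\mathrm{SOL}_{\mathbf h}(p,q)\qquad\text{for all }q\in\mathcal S.$$
We call $K$ its *cost*.

With $n$ texts and $n$ slices of each kind, the SOL estimator has expected error $O(\sqrt d\,n^{-1/4})$ (Kornhardt et al., 2026, Proposition 4.1). Hence $O(K^6\varepsilon^{-4})$ samples suffice to evaluate this bound to accuracy $\varepsilon$. One-hot encoding of the whole text has cost $e^{O(L)}$.

## 4 Certification of Language Models by Trained Encoders

Our main result identifies the optimal cost with and without training.

**Theorem 4.1.** *Fix $0<\varepsilon\le1/200$.*

1. *Every $p\in\mathcal S$ has a $(K,\varepsilon)$-faithful encoder with $\log K=O(L^{1-\alpha^2}\log^{13}L)$.*
2. *There is a $p\in\mathcal S$ at which every $(K,\varepsilon)$-faithful encoder has $\log K\ge L^{1-\alpha^2-o(1)}$.*
3. *An encoder that is $(K,\varepsilon)$-faithful at every $p\in\mathcal S$ has $\log K\ge L^{1-o(1)}$.*

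The first part follows from a constructive statement.

**Theorem 4.2.** *There are $K=\exp(O(L^{1-\alpha^2}\log^{13}L))$ and an algorithm that uses at most $K$ independent samples of an unknown $p\in\mathcal S$ and runs in expected time $K$. It outputs a law $\hat p$ on $\mathcal V^L$ and a map $h$ from texts to probability vectors in $\mathbb R^d$, where $d\le K$. Both $\hat p$ and each $h(x)$ can be sampled in expected time $K$. With probability $1-O(1/\lambda)$,*
$$\bar d(q,\hat p)\le\frac1{2\lambda}+\lambda\,\|\mathbb E_ph-\mathbb E_qh\|_1\qquad\text{for all }q\in\mathcal S.\tag{1}$$
*In particular, $\bar d(p,\hat p)\le1/(2\lambda)$ and $\bar d(p,q)\le1/\lambda+\lambda\|\mathbb E_ph-\mathbb E_qh\|_1$.*

Time counts arithmetic operations and random draws. The proofs are given in Appendix A, and the running time is analyzed in Appendix C.

### 4.1 Compressing a Block by a Gibbs Sweep

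Let $\mu$ be a strictly positive law on $\Omega^m$, with $\Omega$ finite, and let $0<\eta<1$. Let $U\subseteq\{1,\dots,m\}$ have $m-\lfloor\eta m\rfloor$ elements. We define a kernel $R$ from $\Omega^U$ to $\Omega^m$ in two steps.

*First*, starting from $c\in\Omega^U$, visit the coordinates in $U$ in increasing order. Resample each from its conditional law under $\mu_U$, given the current values of the others.

*Second*, draw the coordinates outside $U$ from their conditional law under $\mu$.

Then $\mu_UR=\mu$. Let $C\sim\mu_U$ and $X\sim R(C,\cdot)$. We write $R^*$ for the conditional law of $C$ given $X$, and set $G:=R^*R$. The next lemma says that a sweep forgets most of its input, yet moves distributions only slightly.

**Lemma 4.3.**

(a) *If $U$ is chosen uniformly among the sets of its size, then $\mathbb E_U\,I(C;X)\le\mathrm{TC}(\mu)/\eta$.*

(b) *Let $\mu^1,\dots,\mu^n$ be strictly positive laws on $\Omega^m$ with associated kernels $G^1,\dots,G^n$. Every law $\nu$ on $\Omega^{nm}$ satisfies*
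$$\bar d\Big(\nu,\ \nu\bigotimes_bG^b\Big)\le\eta+\sqrt{\frac{\mathrm{KL}(\nu\,\|\bigotimes_b\mu^b)}{nm}}.$$

Part (a) allows us to replace $C$ by an index into a small codebook. For $\tau>0$ and $N:=\lceil e^{2\tau}/\eta^2\rceil$, draw $c_1,\dots,c_N$ independently from $\mu_U$, and put
$$E^0(x,k):=\frac{R(c_k,x)}{\sum_{k'}R(c_{k'},x)},\qquad t:=\mathrm{TV}\Big(\mu\otimes G,\ \frac1N\sum_kR(c_k,\cdot)\otimes R(c_k,\cdot)\Big).$$

**Lemma 4.4.** *We have $\mathbb E\,t\le2(I(C;X)+1)/\tau+\eta$. Moreover, let $E$ be a strictly positive kernel with $\mathrm{TV}(E(x,\cdot),E^0(x,\cdot))\le3\eta$ for all $x$, and let $D(k,x)\propto\mu(x)E(x,k)$ be its posterior. Then $\mu ED=\mu$ and*
$$\mathrm{TV}(\mu\otimes ED,\ \mu\otimes G)\le4t+9\eta.$$

The exponent can be read off from these lemmas. A block of length $\ell$ shares about $\ell^{1-\alpha}$ nats with its past. By Lemma 4.3(b), it should be swept in slightly more than $\ell^{1-\alpha}$ pieces, each of length about $\ell^\alpha$. By Lemma 4.3(a), the code then has about $\ell\,\Delta_p(\ell^\alpha)\approx\ell^{1-\alpha^2}$ nats. Thus the law is applied twice.

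### 4.2 The Hierarchical Encoder

**Parameters.** Set
$$\eta:=\lambda^{-3},\qquad\delta:=L^{-3},\qquad\Theta:=2A^2\eta^{-2}L^{1-\alpha^2},\qquad\tau:=\Theta/\eta^2,$$
with $N$ as above and $\rho:=\eta/N$. Let $\ell_0$ be the least power of two with $A\ell_0^{-\alpha}\le\eta^2$. It is polylogarithmic in $L$. The blocks of *level* $j=0,\dots,J$ have length $\ell_j:=2^j\ell_0$, where $\ell_J=L$. Note that $J+1\le\lambda$.

A block of level $j$ is divided into *pieces* of length $s_j$, where $s_j$ is the largest power of two with $s_jA\ell_j^{-\alpha}\le\eta^2$. Then $1\le s_j\le\ell_j$ and $s_j>\eta^2\ell_j^\alpha/(2A)$. Hence every $q\in\mathcal S$ satisfies
$$s_j\,\Delta_q(\ell_j)\le\eta^2,\qquad\ell_j\,\Delta_q(s_j)\le\Theta.\tag{2}$$

**Forward pass.** Every block $B$ of level $j<J$ will carry kernels $E_B$ and $D_B$. Starting from a text $X^0$, draw
$$Z_B\sim E_B(X^j_B,\cdot),\qquad X^{j+1}_B\sim D_B(Z_B,\cdot),$$
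with independent randomness in each block. If $X^0\sim q$, we denote the law of $X^j$ by $q^j$.

The *observation* of a block is $O_B:=X_B^0$ at level $0$. At higher levels it is $O_B:=(Z_{B'},Z_{B''})$, where $B'$ and $B''$ are the halves of $B$. The map $h$ has one coordinate for each block $B$ and each value $o$ of its observation:
$$h(x)_{B,o}:=\frac{|B|}{(J+1)L}\ \mathbb P(O_B=o\mid X^0=x).\tag{3}$$

**Training.** We proceed level by level, using fresh data at each level.

*First*, we fit a strictly positive model $\mu_B$ of $p_B^j$. At level $0$, it is the empirical law mixed with the uniform law, where the latter has weight $\delta/2$. At level $j\ge1$, Bayes' formula for the two decoders gives
$$p_B^j(x',x'')=\mu_{B'}(x')\,\mu_{B''}(x'')\sum_{k',k''}E_{B'}(x',k')\,E_{B''}(x'',k'')\,\phi_B(k',k''),\tag{4}$$
where
$$\phi_B(k',k''):=\frac{\mathbb P_p(O_B=(k',k''))}{(\mu_{B'}E_{B'})(k')\,(\mu_{B''}E_{B''})(k'')}.$$
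All entries of the encoders will be at least $\rho$, so $\phi_B\in[\rho^2,\rho^{-2}]$. We estimate this table by counting and clip the estimate $\hat\phi_B$ to the same interval. Then $\mu_B$ is the normalized right-hand side of (4), with $\hat\phi_B$ in place of $\phi_B$.

*Second*, for $j<J$, we view $\mu_B$ as a law on sequences of pieces and draw $U$ and a codebook as in Section 4.1. Let $G_B$ and $t_B$ be the resulting kernel and error.

*Third*, we define $E_B$ as the following randomized procedure. With probability $\eta$, it returns a uniform index. Otherwise, it computes positive estimates of the numbers $R(c_k,x)$ and samples $k$ proportionally to them. With probability at least $1-\eta$, all these estimates have relative error at most $\eta/2$. Thus $E_B\ge\rho$, and $E_B$ satisfies the hypothesis of Lemma 4.4. The decoder $D_B$ is its exact posterior under $\mu_B$.

Finally, $\hat p$ is the model $\mu_B$ of the single block at level $J$.

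## 5 Lower Bounds

Both lower bounds rest on distributions that are far apart, but on which any given test function has almost the same mean.

### 5.1 Can a Better Encoder Lower the Exponent?

**Proposition 5.1.** *There are a fixed $p\in\mathcal S$ and a random $q\in\mathcal S$ such that $\bar d(p,q)\ge1/80$ always, and every fixed $f:\mathcal V^L\to[0,1]$ satisfies*
$$\mathbb E\,|\mathbb E_pf-\mathbb E_qf|\le\theta,\qquad\theta=\exp(-L^{1-\alpha^2-o(1)}).$$

The data consist of about $L^{1-\alpha}$ independent segments. The generator correlates one hidden bit from each segment.

This obstruction also applies to scores other than SOL. Suppose that an evaluator knows $p$ and accesses the generator through $K$ adaptively chosen means of $[0,1]$-valued functions, each reported with error at most $1/K$. This is the statistical query model of Kearns (1998). By Markov's inequality and a union bound, the answers $\mathbb E_pf$ are also admissible for $q$, except with probability $K^2\theta$. Hence the exponent cannot be lowered in this model, even by adapting the features to the generator.

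### 5.2 Does the Encoder Have to See the Data?

**Proposition 5.2.** *There is a random pair $p,q\in\mathcal S$ such that $\bar d(p,q)\ge1/4$ always, and every fixed $f:\mathcal V^L\to[0,1]$ satisfies*
$$\mathbb E\,|\mathbb E_pf-\mathbb E_qf|\le\exp(-L^{1-o(1)}).$$

Here the two distributions differ in one latent symbol, which is spread over the text by recursive secret sharing.

## 6 Conclusion

Under Hilberg's law, SOL can certify the Wasserstein distance between text distributions at cost $\exp(L^{1-\alpha^2+o(1)})$. This exponent is optimal, and any exponent below $1$ requires an encoder that depends on the data.

The results are asymptotic and hold in the worst case over $\mathcal S$. They make no claim about a particular pretrained transformer. The certificate is an upper bound on $\bar d$, so it need not rank two imperfect generators correctly. For unrestricted tests, which need not be based on means, we only show that the exponent of the sample complexity lies between $1-\alpha$ and $1-\alpha^2$ (Remark A.3). Its exact value remains open.

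## A Proofs and Theoretical Details

### A.1 The Gibbs Sweep

**Proof of Lemma 4.3.** Let $P_i$ denote the update of coordinate $i\in U$. Each $P_i$ is reversible with respect to $\mu_U$. Therefore $R^*$ discards the coordinates outside $U$ and performs the updates in decreasing order.

*Retained information.* Every intermediate state of the sweep started from $C$ has law $\mu_U$. Given $C$ and the earlier updates, the new value of coordinate $i$ thus has entropy $H(X_i\mid X_{U\setminus i})$. By the chain rule,
$$I(C;X)=I(C;X_U)=H(X_U)-\sum_{i\in U}H(X_i\mid X_{U\setminus i})\le\sum_{i\in U}I(X_i;X_{U\setminus i}).$$
For a uniform permutation $\pi$, put $a_u:=\mathbb E_\pi I(X_{\pi(u)};X_{\pi(1)},\dots,X_{\pi(u-1)})$. This sequence is nonnegative and nondecreasing, and its sum is $\mathrm{TC}(\mu)$. For $u=|U|$, we have $m-u+1\ge\eta m$. Hence
$$\mathbb E_UI(C;X)\le u\,a_u\le\frac{m\,\mathrm{TC}(\mu)}{m-u+1}\le\frac{\mathrm{TC}(\mu)}\eta.$$

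*Displacement.* Let $\nu_0$ and $\omega$ be the marginals of $\nu$ and $\bigotimes_b\mu^b$ on the retained coordinates. On these coordinates, $\bigotimes_bG^b$ is a sequence of at most $2nm$ single-coordinate updates for $\omega$. Let $\nu_1,\nu_2,\dots$ be the successive laws.

The laws $\nu_{r-1}$ and $\nu_r$ have the same marginal away from the updated coordinate. At that coordinate, $\nu_r$ has the conditional law of $\omega$. The chain rule gives
$$e_r:=\mathrm{KL}(\nu_{r-1}\|\nu_r)=\mathrm{KL}(\nu_{r-1}\|\omega)-\mathrm{KL}(\nu_r\|\omega).$$
The two laws can be coupled so that they differ only at the updated coordinate, and there with probability $\mathrm{TV}(\nu_{r-1},\nu_r)$. By Pinsker's inequality, this probability is at most $\sqrt{e_r/2}$. After gluing these couplings, the expected number of changed coordinates is at most
$$\sum_r\sqrt{e_r/2}\le\sqrt{nm\sum_re_r}\le\sqrt{nm\ \mathrm{KL}\Big(\nu\,\Big\|\bigotimes_b\mu^b\Big)}.$$
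The remaining coordinates contribute at most $\eta nm$. Dividing by $nm$ proves (b). ∎

### A.2 The Codebook

**Proof of Lemma 4.4.** *Sampling error.* Let $\psi_c:=R(c,\cdot)/\mu$. With respect to the product measure $\mu\otimes\mu$, the two laws in the definition of $t$ have densities $\mathbb E[\psi_C\otimes\psi_C]$ and $\frac1N\sum_k\psi_{c_k}\otimes\psi_{c_k}$.

Put $\psi_c':=\psi_c\mathbf 1_{\{\psi_c\le e^\tau\}}$. The variable $\log\psi_C(X)$ has mean $I(C;X)$. Its negative part has mean at most $\sup_{z>0}z\log(1/z)<1$. Markov's inequality gives
$$\beta:=\mathbb E\|\psi_C-\psi_C'\|_{L_1(\mu)}=\mathbb P(\log\psi_C(X)>\tau)\le\frac{I(C;X)+1}\tau.$$
Replacing $\psi$ by $\psi'$ changes each of the two densities by at most $2\beta$ in expected $L_1$ norm. Moreover, $\|\psi_c'\otimes\psi_c'\|_{L_2}=\|\psi_c'\|_{L_2}^2\le e^\tau$. The truncated empirical average is therefore within $e^\tau/\sqrt N\le\eta$ of its mean in expected $L_2$ norm, and hence in expected $L_1$ norm. Altogether, $2\,\mathbb Et\le4\beta+\eta$.

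*Perturbing the encoder.* The identity $\mu ED=\mu$ follows from the definition of a posterior. Consider the joint laws
$$\pi(x,k):=\mu(x)E(x,k),\qquad\hat\pi(x,k):=R(c_k,x)/N.$$
Their $x$-marginals are within $t$ in total variation, and $\hat\pi(k\mid x)=E^0(x,k)$. Hence $\mathrm{TV}(\pi,\hat\pi)\le t+3\eta$. Consecutive members of the list
$$\pi(x,k)\pi(x'|k),\quad\hat\pi(x,k)\pi(x'|k),\quad\hat\pi(x|k)\pi(x',k),\quad\hat\pi(x|k)\hat\pi(x',k)$$
are within $\mathrm{TV}(\pi,\hat\pi)$ of each other. Summing over $k$, the first becomes $\mu\otimes ED$ and the last becomes $\frac1N\sum_kR(c_k,\cdot)\otimes R(c_k,\cdot)$. The triangle inequality gives the bound $3(t+3\eta)+t$. ∎

### A.3 The Certificate

Let $\mathcal G_j$ be the event that $\mathrm{TV}(\mu_B,p_B^i)\le\delta$ for every $i\le j$ and every block $B$ of level $i$. It is determined before the sets $U$ and the codebooks of level $j$ are drawn. Lemma C.1 gives $\mathbb P(\mathcal G_J)\ge1-1/L$. We write $\operatorname{avg}_j$ for the average over the blocks of level $j$.

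We first show that the lower levels do not build up dependence among the pieces.

**Lemma A.1.** *On $\mathcal G_j$, we have $\operatorname{avg}_j\mathrm{TC}(\mu_B)\le\Theta+1$, where the coordinates are the pieces of length $s_j$.*

**Proof.** For any law on $\mathcal V^B$, the total correlation of the pieces equals $\sum_vI(X_{v'};X_{v''})$. The sum runs over the dyadic intervals $v\subseteq B$ with $|v|>s_j$, and $v',v''$ are their halves.

Fix $v$, and let $i$ be the least level at which $v$ lies within one block. If $i=0$, then $p^i_v=p_v$. Otherwise, the two halves of $v$ have been processed independently in passing from $p$ to $p^i$. In both cases,
$$I_{p^i}(X_{v'};X_{v''})\le I_p(X_{v'};X_{v''}).$$

At each level from $i$ to $j-1$, the kernel applied to the block containing $v$ preserves the model of that block. On $\mathcal G_j$, it therefore changes the true law of that block by at most $2\delta$. Thus $\mathrm{TV}((\mu_B)_v,p_v^i)\le2\lambda\delta$.

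By Fano's inequality, two laws on at most $|\mathcal V|^L$ points at total variation distance $z$ have entropies within $zL\log|\mathcal V|+H(z,1-z)$ of each other. Each of the at most $L$ mutual informations therefore exceeds its value under $p$ by at most $O(\lambda\delta L)$. For large $L$, it follows that $\mathrm{TC}(\mu_B)\le\mathrm{TC}(p_B)+1$. Finally, (2) gives
$$\operatorname{avg}_j\mathrm{TC}(p_B)=\ell_j\big(\Delta_p(s_j)-\Delta_p(\ell_j)\big)\le\Theta.\qquad∎$$

**Proof of Theorem 4.2.** The bounds on dimension, samples and time are proved in Lemma C.1. It remains to prove (1).

*One level.* Fix the trained kernels, any $q\in\mathcal S$ and $j<J$. Put $\delta_B:=\mathrm{TV}(q^j_B,\mu_B)$. In each block of level $j$, independently apply the kernel given by a maximal coupling of $q_B^j$ and $\mu_B$. Call the resulting law $\tilde q$. Its block marginals are $\mu_B$.

Write $\mathbf G:=\bigotimes_BG_B$ and $\mathbf M:=\bigotimes_BE_BD_B$. Block $B$ is changed with probability $\delta_B$, and unchanged blocks can be passed through $\mathbf M$ with the same randomness. Hence
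$$\bar d(q^j,\tilde q)\le\operatorname{avg}_j\delta_B,\qquad\bar d(\tilde q\mathbf M,q^{j+1})\le\operatorname{avg}_j\delta_B.$$

The law $\tilde q$ arises from $q$ by kernels that act independently in the blocks of level $j$. Therefore $\mathrm{KL}(\tilde q\,\|\bigotimes_B\mu_B)\le L\Delta_q(\ell_j)$. There are $L/s_j$ pieces, and the normalized Hamming distance on pieces dominates that on tokens. Lemma 4.3(b) and (2) yield
$$\bar d(\tilde q,\tilde q\mathbf G)\le\eta+\sqrt{s_j\Delta_q(\ell_j)}\le2\eta.$$

Finally, for a common input, couple the outputs of $\mathbf G$ and $\mathbf M$ maximally in each block. Lemma 4.4 gives $\bar d(\tilde q\mathbf G,\tilde q\mathbf M)\le9\eta+4\operatorname{avg}_jt_B$. Adding the four estimates, we obtain
$$\bar d(q^j,q^{j+1})\le11\eta+\operatorname{avg}_j(4t_B+2\delta_B).\tag{5}$$

*Summation over levels.* At level $J$, we have $\bar d(q^J,\hat p)\le\mathrm{TV}(q^J,\hat p)$, which is $\delta_B$ for the top block. At every level, $X_B^j$ is generated from $O_B$ by a kernel that does not depend on the input law. On $\mathcal G_J$, this implies
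$$\delta_B\le\delta+\mathrm{TV}\big(\mathrm{Law}_p(O_B),\mathrm{Law}_q(O_B)\big).$$
By (3),
$$2\sum_{j=0}^J\operatorname{avg}_j\mathrm{TV}\big(\mathrm{Law}_p(O_B),\mathrm{Law}_q(O_B)\big)=(J+1)\,\|\mathbb E_ph-\mathbb E_qh\|_1.$$
Summing (5) therefore gives
$$\bar d(q,\hat p)\le\sigma+\lambda\|\mathbb E_ph-\mathbb E_qh\|_1,\qquad\sigma:=11\lambda\eta+2\lambda\delta+4\sum_{j<J}\operatorname{avg}_jt_B.$$
The random variable $\sigma$ does not depend on $q$.

*Conclusion.* Condition on the training up to the choice of the sets $U$ at level $j$. On $\mathcal G_j$, Lemmas 4.3(a), 4.4 and A.1 bound the conditional mean of $\operatorname{avg}_jt_B$ by
$$\frac2\tau\Big(\frac{\Theta+1}\eta+1\Big)+\eta\le7\eta.$$
Since $\mathcal G_J\subseteq\mathcal G_j$, we obtain $\mathbb E[\sigma\mathbf 1_{\mathcal G_J}]\le39\lambda\eta+2\lambda\delta\le40\lambda^{-2}$. By Markov's inequality, $\mathcal G_J$ holds and $\sigma\le1/(2\lambda)$ with probability at least $1-80/\lambda-1/L$. ∎

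### A.4 The Lower Bounds

Both examples are built over a finite field and then written with two tokens.

Given a large power of two $M$, let $n$ be the largest integer such that
$$b:=2^n\quad\text{and}\quad r:=M/(2b^{n+1})\quad\text{satisfy}\quad r^{1-\alpha}\ge b^2.$$
Then $M=2^{n^2+O(n)}$, so $b^n=M^{1-o(1)}$. Let $\mathbb F$ be the field with $2b$ elements, and fix a set $S$ of $b$ nonzero elements.

To *stretch* a symbol, list the values of all $2b$ $\mathbb F_2$-linear functionals at that symbol, and repeat each bit $r$ times. This gives $w:=2br$ tokens per symbol, and $wb^n=M$. Distinct symbols give words that differ in exactly half of the positions. Stretching therefore halves $\bar d$.

**Lemma A.2.** *If a law $\nu$ on $\mathbb F^{L/w}$ satisfies $\Delta_\nu(z)\le w^{1-\alpha}z^{-\alpha}$ for all powers of two $z\le L/w$, then its stretched version belongs to $\mathcal S$.*

**Proof.** For $\ell=wz$, we have $\Delta(\ell)=\Delta_\nu(z)/w\le\ell^{-\alpha}$. For $\ell\le r$, a block has entropy at most $\log2\le\ell^{1-\alpha}$. For $r<\ell<w$, it has entropy at most $\log(2b)\le b^2\le\ell^{1-\alpha}$. In the last two cases, dividing by $\ell$ gives the claim. ∎

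Below we use that $w^{1-\alpha}\ge b^2$.

**Proof of Proposition 5.1.** Let $m$ be the largest power of two with $m\le L^{1-\alpha}$, and let $M:=L/m$. Then $L^\alpha\le M<2L^\alpha$.

*The two codes.* Put $\kappa:=\lfloor b^{1-\alpha}\rfloor$. Let $\mathcal C$ consist of the evaluations on $S^n$, in lexicographic order, of the polynomials over $\mathbb F$ of degree less than $\kappa$ in each of $n$ variables. This tensor power of a Reed–Solomon code has relative distance at least $(1-\kappa/b)^n\ge1/2$ for large $L$. Its dimension over $\mathbb F_2$ is
$$k=(n+1)\kappa^n=M^{1-\alpha-o(1)}.$$

The binary entropy of $1/10$ is less than $0.47$ bits. By the Gilbert–Varshamov bound, there is a linear code $\mathcal O\subset\mathbb F_2^m$ of dimension $m/2$ whose dual has distance at least $m/10$. At most a fraction $2^{-0.03m}\le1/2$ of all binary words lies within distance $m/10$ of $\mathcal O$.

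*The distributions.* Let $p$ be uniform on $\mathcal C^m$, written as $m$ consecutive segments. Choose independent uniform nonzero linear functionals $a_i:\mathcal C\to\mathbb F_2$. Let $q$ be $p$ conditioned on
$$(a_1(x_1),\dots,a_m(x_m))\in\mathcal O.$$
Under $p$, this word is uniform. With probability at least $1/2$, at least $m/10$ segments must therefore change to reach the support of $q$. Each changed segment differs in at least half of its symbols. Hence $\bar d(p,q)\ge1/40$, and the distance is at least $1/80$ after stretching.

*Membership in $\mathcal S$.* A dyadic block of $z\le b^n$ symbols lies in an aligned interval of length $b^i$, where $z\le b^i<bz$. On that interval, a codeword is a polynomial in $i$ variables. Under either law, the block has entropy at most $\kappa^i\log(2b)\le b^2z^{1-\alpha}$.

For $b^n\le z\le L/w$, we have $\Delta_p(z)=0$. Since $p$ is a product over segments, the total correlation of the segments under $q$ is at most $\mathrm{KL}(q\|p)\le m$. Therefore
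$$\Delta_q(z)\le\Delta_q(b^n)\le b^{-n}=w/M\le wL^{-\alpha}\le w^{1-\alpha}z^{-\alpha}.$$
Lemma A.2 applies to both laws.

*Test functions.* Expanding the density of $q$ in characters gives
$$\mathbb E_qf-\mathbb E_pf=\sum_{u\in\mathcal O^\perp\setminus\{0\}}\mathbb E_p\Big[f(x)\prod_i(-1)^{u_ia_i(x_i)}\Big].$$
For fixed $u$, the random character on the right is uniform among $(2^k-1)^{|u|}$ distinct characters. By Parseval's identity and Cauchy–Schwarz, the corresponding term has expected absolute value at most $(2^k-1)^{-|u|/2}$. Since $|u|\ge m/10$,
$$\mathbb E|\mathbb E_qf-\mathbb E_pf|\le2^{m/2}(2^k-1)^{-m/20}\le2^{-mk/30}$$
for large $L$. Finally, $mk=L^{1-\alpha}L^{\alpha(1-\alpha)-o(1)}=L^{1-\alpha^2-o(1)}$. ∎

**Proof of Proposition 5.2.** Take $M:=L$ and $\kappa:=\lfloor b/(4n)\rfloor$. Then $\kappa^n\ge b^n(8n)^{-n}=L^{1-o(1)}$.

*Recursive sharing.* Label a $b$-ary tree of depth $n$ as follows. A node with label $y\in\mathbb F$ draws a uniform polynomial of degree less than $\kappa$ with value $y$ at $0$. Its children receive the values of this polynomial on $S$. Let $Y^y$ be the word at the leaves when the root has label $y$. We need three properties.

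1. *Any outcomes of $Y^0$ and $Y^1$ differ in at least $3/4$ of the positions.* Different labels give different polynomials, which agree at fewer than $\kappa$ children. Now use $(1-\kappa/b)^n\ge3/4$.

2. *The joint law of fewer than $\kappa^n$ leaves does not depend on the root.* This follows by induction on the depth. At most $\kappa-1$ children have $\kappa^{n-1}$ or more of the chosen leaves below them. The labels of these children are independent and uniform, whatever the root is. Below every other child, the law of the chosen leaves does not depend on its label.

3. *The mutual information across any cut is at most $n\kappa\log(2b)\le b^2$.* Indeed, the two sides are independent given the polynomials on the path to a leaf adjacent to the cut.

*The distributions.* Obtain $\tilde Y^y$ from $Y^y$ by replacing each symbol, independently with probability $1/8$, by a uniform symbol. Choose $u\in\mathbb F^{b^n}$ uniformly. For this fixed $u$, let $p$ and $q$ be the laws of $u+\tilde Y^0$ and $u+\tilde Y^1$.

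By property 1, $\bar d(p,q)\ge3/4-2/8=1/2$, and the distance is at least $1/4$ after stretching. By property 3, the chain rule and data processing, both laws satisfy $\Delta(z)\le b^2/z$. Hence Lemma A.2 applies.

*Test functions.* For an additive character $\chi$, let $|\chi|$ be the number of coordinates on which it depends. Then
$$\mathbb E_pf-\mathbb E_qf=\sum_\chi\hat f(\chi)\,\chi(u)\,(7/8)^{|\chi|}\big(\mathbb E\chi(Y^0)-\mathbb E\chi(Y^1)\big).$$
By property 2, the terms with $|\chi|<\kappa^n$ vanish. Parseval's identity in $u$ bounds the root mean square of the sum by $2(7/8)^{\kappa^n}$. ∎

**Remark A.3.** Take $M=L$ in the definition of $\mathcal C$. Let $p$ be uniform on $\mathcal C$, and let $q$ be uniform on a random half of $\mathcal C$. After stretching, both laws belong to $\mathcal S$ and are at distance at least $1/8$. Among $o(|\mathcal C|^{1/2})$ samples, repetitions occur with probability $o(1)$. Averaged over the random half, samples without repetitions have the same conditional law in both cases. Thus every test needs $\exp(L^{1-\alpha-o(1)})$ samples.

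### A.5 From Means to SOL

**Proof of Theorem 4.1.** *Upper bound.* Take a map $h$ that satisfies (1), and use $h(x)$ as the state at every position. Probability vectors lie in the unit ball, and
$$M_{\xi,g}(x)=\langle\xi,h(x)\rangle\int_0^1g(s)\,\mathrm ds.$$
Put $v:=\mathbb E_ph-\mathbb E_qh$ and $c_\gamma^2:=\mathbb E(\int g)^2$. We have $c_\gamma>0$ because $\gamma$ has full support. Since $\mathrm W_2$ dominates the difference of the means,
$$\mathrm{SOL}_{\mathbf h}^2(p,q)\ge d\,c_\gamma^2\,\mathbb E\langle\xi,v\rangle^2=c_\gamma^2\|v\|_2^2\ge c_\gamma^2\|v\|_1^2/d.$$
Theorem 4.2 now gives $\bar d(p,q)\le1/\lambda+c_\gamma^{-1}\lambda\sqrt d\ \mathrm{SOL}_{\mathbf h}(p,q)$ for all $q\in\mathcal S$. This proves part 1.

*Lower bounds.* Fix an encoder. Let $(p,q)$ be the random pair from Proposition 5.1 or 5.2, and let $\theta$ be the corresponding bound for test functions. We have $|M_{\xi,g}|\le\|g\|_{L_2}$. The formula for $\mathrm W_1$ in terms of distribution functions gives
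$$\mathrm W_2^2\big((M_{\xi,g})_\#p,(M_{\xi,g})_\#q\big)\le2\|g\|\int_{-\|g\|}^{\|g\|}\big|p(M_{\xi,g}\le z)-q(M_{\xi,g}\le z)\big|\,\mathrm dz.$$
For fixed $\xi$, $g$ and $z$, the integrand has mean at most $\theta$. Consequently,
$$\mathbb E\,\mathrm{SOL}_{\mathbf h}^2(p,q)\le4d\,\theta\ \mathbb E\|g\|^2.$$

Suppose that the encoder is $(K,\varepsilon)$-faithful at every possible value of $p$. Then $d\le K$, and every realization satisfies $K\,\mathrm{SOL}_{\mathbf h}(p,q)\ge1/80-\varepsilon\ge1/200$. It follows that $K^3\ge c/\theta$ for a constant $c>0$. Proposition 5.1, in which $p$ is fixed, yields part 2. Proposition 5.2 yields part 3. ∎

## B Extended Related Work

**Evaluation of generative models.** SOL is based on the double sliced distance of Piening and Beinert (2026). Akbari et al. (2026) propose another slicing of meta-measures. Aiyer et al. (2026) study evaluability through the complexity of a given class of tests. Bai et al. (2019) construct discriminators that control the Wasserstein distance for specific parametric generators. In our setting the generators form a nonparametric class, and the tests have to be learned from the data.

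**Entropy and transportation.** The idea that local statistics together with entropy control $\bar d$ comes from Ornstein's theory of finitely determined processes (Ornstein, 1974). Lemma 4.3(b) adapts Marton's argument for product measures (Marton, 1986). Gibbs samplers also appear in her later work on transportation inequalities (Marton, 2015).

The closest predecessor of Section 4.1 is the decomposition theorem of Austin (2018). It writes a measure, up to a small remainder, as a mixture of concentrated measures whose number is exponential in the total correlation. We borrow two ideas from that work. One is to work with the dual total correlation, which appears here as $I(C;X)$. The other is to discard a few coordinates in order to bound it by the total correlation. Austin's theorem is nonconstructive and concerns a single scale. The sweep yields a weaker conclusion than concentration, but it is explicit and can be iterated over all scales. Lemma 4.4 is a soft covering argument in the sense of Wyner (1975).

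**Prediction and generation.** Sharan et al. (2018) show that bounded information between past and future permits accurate average next-token prediction from short windows. They also point out that this criterion can miss long-range structure. Our guarantee concerns entire generated texts and allows the information to grow polynomially with the length.

**Lower bound techniques.** The character sums in Proposition 5.1 follow the standard statistical query argument for parities (Kearns, 1998). Proposition 5.2 combines the secret sharing scheme of Shamir (1979) with the noisy coset argument of Khot and Naor (2006). Hierarchical sources were used by Mossel (2016) to separate shallow from deep learning methods.

## C Implementation Details

The models $\mu_B$ live on exponentially many strings. Above level $0$, we store only the tables $\hat\phi_B$, the sets $U$ and the codebooks.

**Lemma C.1.** *The construction of Section 4.2 can be carried out with $\mathbb P(\mathcal G_J)\ge1-1/L$. The dimension, the number of samples, the expected training time and the expected time to sample from $\hat p$ or $h(x)$ are at most $\exp(O(L^{1-\alpha^2}\log^{13}L))$.*

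**Proof.** Define $f_B:=\mu_B$ at level $0$, and
$$f_B(x',x''):=f_{B'}(x')\,f_{B''}(x'')\ \mathbb E\,\hat\phi_B(Z',Z'')$$
at higher levels. Here $Z'\sim E_{B'}(x',\cdot)$ and $Z''\sim E_{B''}(x'',\cdot)$ are independent. Then $\mu_B\propto f_B$. For an assignment $y$ of tokens to a subset of $B$, let $F_B(y)$ be the sum of $f_B$ over its completions. Thus $y$ has probability $F_B(y)/F_B(\emptyset)$. At level $0$, conditional sampling and marginals are obtained by enumeration.

*Conditional sampling.* To sample from $\mu_B(\cdot\mid y)$, draw the halves independently from $\mu_{B'}(\cdot\mid y')$ and $\mu_{B''}(\cdot\mid y'')$, where $y'$ and $y''$ are the restrictions of $y$. Run their encoders and accept with probability $\rho^2\hat\phi_B(Z',Z'')$. This procedure is exact and needs at most $\rho^{-4}$ trials in expectation.

*Marginals.* The ratio $F_B(y)/(F_{B'}(y')F_{B''}(y''))$ is the mean of $\hat\phi_B(Z',Z'')$ under the same proposal. Hence $F_B(y)$ is a product of explicit sums at level $0$ and at most $L$ means of variables in $[\rho^2,\rho^{-2}]$. By Chebyshev's inequality, $(L/(\rho\zeta))^{O(1)}$ draws give a positive estimate with relative error at most $\zeta$, except with probability $\zeta$.

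*Encoding and decoding.* Each $R(c_k,x)$ is a product of at most $L+1$ ratios of marginals of $\mu_B$. Taking $\zeta=c\eta/(LN)$ for a small constant $c$ therefore implements $E_B$ with the required accuracy. To sample exactly from $D_B(k,\cdot)$, draw $x\sim\mu_B$, run $E_B$ on it, and repeat until the output is $k$. This needs at most $1/\rho$ trials in expectation.

*Training.* At level $0$, $|\mathcal V|^{\ell_0}L^{O(1)}$ texts give empirical laws within $\delta/2$ of the true ones, except with probability $L^{-2}$ per block.

At higher levels, all probabilities in the definition of $\phi_B$ are at least $\rho^2$. The numerator is estimated by forward passes on data, and the denominator by sampling from the models of the halves. With $(L/\rho)^{O(1)}$ draws, all entries of $\hat\phi_B$ have relative error at most $\delta/2$, except with probability $L^{-2}$. In that case, (4) gives $\mu_B\ge(1-\delta)p_B^j$ pointwise, and so $\mathrm{TV}(\mu_B,p_B^j)\le\delta$. There are at most $L$ blocks, which proves the probability bound.

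*Total cost.* Each operation above level $0$ makes, in expectation, at most $(L/\rho)^{O(1)}$ calls to operations at lower levels. This bound is uniform in the input. The total expected time is therefore at most
$$|\mathcal V|^{O(\ell_0)}(L/\rho)^{O(\lambda)}.$$
The same expression bounds the number of samples and the dimension $d\le L\max(N^2,|\mathcal V|^{\ell_0})$. Since $\ell_0$ is polylogarithmic and $\log(1/\rho)=O(\tau)=O(\lambda^{12}L^{1-\alpha^2})$, the assertion follows. ∎
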